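\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage{babel}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{ON MINIMAX RATES OF NONPARAMETRIC INSTRUMENTAL VARIABLE REGRESSION \\ WITH CONVEXITY CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\footnotesize We find the minimax rate of nonparametric instrumental variable regression when the regression function is only known to be convex and bounded, for any number $d$ of regressors, any finite degree $a$ of ill-posedness, and any $L^p$ loss with $1\le p<\infty$. Away from the boundary of the support, the $L^2$ rate is $n^{-2/(d+4+2a)}+n^{-3/(d+5+4a)}$. Convexity is therefore worth two derivatives if and only if $a\le 1+d/2$. On the whole unit cube, the boundary adds a term $n^{-1/(2+4a)}$. These rates are for a known first stage. Under sieve regularity conditions, the interior rates also hold for an unknown first stage when $d\le4$.\medskip

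\noindent\textit{JEL Classification:} C13, C14, C26.

\noindent\textit{Keywords:} Instrumental Variable, Convex Regression, Ill-Posed Inverse Problems, Minimax Rate.\par}
\end{abstract}
\pagebreak

\section{Introduction}

We observe $n$ independent copies of $(Y,X,Z)$, where
\begin{equation}
Y=\varphi_0(X)+U,\qquad \E[U\vert Z]=0. \label{model}
\end{equation}
The endogenous regressor $X$ takes values in a compact convex set $\X\subset\R^d$, and $Z$ is an instrument. In this nonparametric instrumental variable regression (NPIVR), we assume only that $\varphi_0$ is convex and bounded. Up to a change of sign, this is the situation of a production or cost function. Economic theory gives its shape (Matzkin (1994)), but does not bound its derivatives, and allows kinks, as in a Leontief technology.

The optimal rates for NPIVR are known on smoothness classes (Hall and Horowitz (2005), Chen and Reiss (2011), Chen and Christensen (2018)). Much less is known on whether shape can take the place of smoothness. Scaillet (2016) shows that convexity leaves the problem ill-posed in $L^2$, by means of convex functions that concentrate at the boundary of $\X$. Chetverikov and Wilhelm (2017) use a norm that ignores the boundary. For a scalar regressor and a monotone instrument, they obtain fast rates for monotone functions close to a constant. Grasmair, Scherzer, and Vanhems (2013) obtain rates under economic constraints, but they also need a source condition. Dikkala, Lewis, Mackey, and Syrgkanis (2020) treat shape-restricted classes and bound the error after projection on the instrument. For exogenous regressors, Han and Wellner (2016) show that the $L^2$ minimax rate of convex regression is $n^{-2/(d+4)}$ on a polytope and, for $d\ge2$, $n^{-1/(d+1)}$ on a smooth convex body, up to logarithmic factors. To our knowledge, the minimax rate of convex regression with endogenous regressors has not been determined.

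This paper determines it in the mildly ill-posed case. Section 2 gives the rate in the interior of $\X$, with no logarithmic gap. There are three regimes, in which the hardest functions are respectively smooth, creased along a hypersurface, and conical at a point. Section 3 adds the boundary. On the cube, the functions of Scaillet (2016), rescaled to height one, turn out to be least favourable in $L^2$ once the degree of ill-posedness exceeds $d/6$. These two sections take the first stage, that is, the law of $(X,Z)$, as known. Section 4 estimates it.

The estimator averages over an ellipsoid whose size, shape and orientation are chosen from the data at each point. Cai and Low (2015) observe, in univariate regression, that convexity makes the bias of a local average estimable, so that pointwise adaptation costs no logarithm. We extend their idea to all ellipsoids and to indirect observations. We then integrate the pointwise risk, as in Lepski, Mammen, and Spokoiny (1997). The main difficulty is to bound the volume of the points at which every ellipsoid with a small bias is small or thin. For this we use a change of variables through the logarithmic Laplace transform, a device that Klartag (2006) uses in convex geometry. Changes of regime in inverse problems are known for Besov classes (Donoho (1995)), and thin oriented windows are used for edges by Cand\`es and Donoho (2002).

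\section{Minimax rates with convexity constraints}

The set $\X$ has a nonempty interior $\X^\circ$, and $X$ has a bounded density. Let $\Theta$ be the set of convex functions from $\X$ to $[0,1]$. The operator $(A\psi)(z):=\E[\psi(X)\vert Z=z]$ maps $L^2(\X)$, with scalar product $\langle K,\psi\rangle=\int K\psi\,dx$, into $L^2(Z)$, with norm $\Vert q\Vert_Z=\E[q(Z)^2]^{1/2}$. Let $\mathcal D$ be the set of smooth functions with compact support in $\X^\circ$. We write $\Vert K\Vert_{H^s}^2=\int(1+|\xi|^2)^s|\mathcal FK(\xi)|^2d\xi$, where $\mathcal F$ is the unitary Fourier transform on $\R^d$.
\bigskip

\noindent\textbf{Assumption 1:} \textit{There exist $a\ge0$ and $C$ such that, for all $K\in\mathcal D$ and $\psi\in L^2(\X)$,}
\[
\text{(i)}\quad|\langle K,\psi\rangle|\le C\Vert K\Vert_{H^a}\Vert A\psi\Vert_Z,\qquad\qquad
\text{(ii)}\quad\Vert AK\Vert_Z\le C\Vert K\Vert_{H^{-a}}.
\]
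This is a link condition in the sense of Chen and Reiss (2011): the operator $A$ smooths by $a$ derivatives. Upper bounds use only (i), and lower bounds only (ii). For an example with any $a>0$, let $Z$ be uniform on $\X=[0,1]^d$ and $X=Z+V$ modulo one, where $V$ is independent of $Z$ and has characteristic function $(1+|\xi|^2)^{-a/2}$.

For $\Omega\subset\X$ and $1\le p<\infty$, the minimax risk is
\[
\mathcal R_{n,p}(\Omega):=\inf_{\hat\varphi}\ \sup\Big(\E\int_\Omega|\hat\varphi-\varphi_0|^p\,dx\Big)^{1/p}.
\]
The supremum is over the laws of $(Y,X,Z)$ that have the given first stage and satisfy (\ref{model}) with $\varphi_0\in\Theta$ and $\E[U^2\vert Z]\le2$. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $a$, $p$, $\X$, $\Omega$ and the constants in the assumptions. The symbol $\asymp$ means equality up to such constants for large $n$.

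Proposition 1 shows that the exponent of the rate in the interior is
\begin{equation}
\gamma_p:=\min\Big\{\frac{2}{d+4+2a},\ \frac{2(1+1/p)}{d+5+4a},\ \frac{1+d/p}{d+2+2a}\Big\}. \label{gamma}
\end{equation}
The minimum equals the first term for $p\le p_1$, the second for $p_1\le p\le p_2$, and the third for $p\ge p_2$, where
\[
p_1:=\frac{d+4+2a}{1+2a},\qquad p_2:=d+4+4a.
\]
The first term is the usual exponent for functions with two bounded derivatives. In $L^2$ it applies if and only if $a\le1+d/2$. The middle range comes from ill-posedness, since $p_1=p_2$ when $a=0$. A function with a kink has at most $3/2$ derivatives in $L^2$, so the theory for Sobolev classes yields at best the exponent $3/(2d+6+4a)$. This is strictly smaller than $\gamma_2$ for all $d$ and $a$.

\begin{proposition}
Let $\Omega$ be a compact subset of $\X^\circ$ with nonempty interior. Then, under Assumption 1, $\mathcal R_{n,p}(\Omega)\asymp n^{-\gamma_p}$ for all $d\ge1$ and $1\le p<\infty$.
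\end{proposition}

\noindent\textbf{Proof:} Steps 1 and 2 define the estimator and bound its risk at a point. Steps 3 and 4 integrate this bound. Step 5 gives the lower bound.

\step{Step 1: The estimator.} By Assumption 1(i) and the Riesz theorem, each $K\in\mathcal D$ has a unique instrument $q_K$ in the closure of the range of $A$ such that $\E[q_K(Z)\psi(X)]=\langle K,\psi\rangle$ for all $\psi$. It satisfies $\Vert q_K\Vert_Z\le C\Vert K\Vert_{H^a}$. Since $\E[Y^2\vert Z]\le6$, the statistic $L(K):=n^{-1}\sum_iq_K(Z_i)Y_i$ obeys
\begin{equation}
\E\big[(L(K)-\langle K,\varphi_0\rangle)^2\big]\le C\Vert K\Vert_{H^a}^2/n. \label{pilot}
\end{equation}
This is the only property of $L$ that we use. Put $\nu:=d(d+1)(d+2+2a)$ and fix an integer $r>\max(2\nu,4p)$. Compute $L(K)$ on $2r+1$ disjoint subsamples of size $\lfloor n/(2r+1)\rfloor$, and let $\hat L(K)$ be the median of the results. Its error exceeds $t\Vert K\Vert_{H^a}n^{-1/2}$ only if $r+1$ of the errors do, which has probability at most $Ct^{-2r-2}$. Hence
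\begin{equation}
\E\big[|\hat L(K)-\langle K,\varphi_0\rangle|^r\big]\le C\big(\Vert K\Vert_{H^a}n^{-1/2}\big)^r. \label{moment}
\end{equation}

Let $B$ be the closed unit ball. An ellipsoid is a set $E=TB$ with $T$ symmetric and positive definite. We write $|E|$ for its volume and $s(E)$ for its shortest semi-axis, and we define its noise level by
\[
\sigma(E):=\big(n\,|E|\,s(E)^{2a}\big)^{-1/2}.
\]
With $\kappa:=a+d/2$, we have
\begin{equation}
\sigma(tE)=t^{-\kappa}\sigma(E),\qquad \sigma(E)^2\,|E|\ge\sigma(F)^2\,|F|\quad\text{if }E\subset F. \label{sigma}
\end{equation}
Say that $E$ and $F$ are $t$-close if $E\subset tF$ and $F\subset tE$. Fix a maximal family $\mathcal E$ of ellipsoids, no two of which are $2$-close. For every ellipsoid $F$ and $t\ge1$,
\begin{equation}
\#\{E\in\mathcal E:\ E\text{ is $t$-close to }F\}\le Ct^{d(d+1)}. \label{net}
\end{equation}
Indeed, linear maps preserve closeness, so we can take $F=B$. The matrices $T$ concerned then have their eigenvalues in $[1/t,t]$, and any two of them differ by at least $1/(2t)$ in operator norm. A volume bound in dimension $d(d+1)/2$ gives (\ref{net}).

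Take smooth radial probability densities $k_0$ and $k_1$, supported in $B$ and in $\{2\le|v|\le3\}$. For $x\in\X^\circ$, let $\mathcal E_x:=\{E\in\mathcal E:x+3E\subset\X^\circ\}$. For $E=TB\in\mathcal E_x$ and $j=0,1$, put
\[
K_{j,E}(x+Tv):=k_j(v)/\det T,\qquad \mu_j(E):=\langle K_{j,E},\varphi_0\rangle,\qquad \hat\mu_j(E):=\hat L(K_{j,E}).
\]
We choose
\begin{equation}
\hat E\in\arg\min_{E\in\mathcal E_x}\ \big\{|\hat\mu_1(E)-\hat\mu_0(E)|+\sigma(E)\big\}, \label{select}
\end{equation}
and we let $\hat\varphi(x)$ be $\hat\mu_0(\hat E)$, truncated to $[0,1]$. The minimum exists, because by (\ref{net}) only finitely many $E\in\mathcal E_x$ have $\sigma(E)$ below a given level. Ties are broken by a fixed ordering of $\mathcal E$.

\step{Step 2: The risk at a point.} The function $g(v):=\frac12\{\varphi_0(x+v)+\varphi_0(x-v)\}-\varphi_0(x)$ is convex, even, nonnegative, and zero at the origin. Define
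\[
b(E):=\max_{v\in E}g(v),\qquad \rho(x):=\inf\{b(E)+\sigma(E):\ x+E\subset\X^\circ\}>0,
\]
where the infimum is over all ellipsoids. Note that $b(tE)\le t\,b(E)$ for $t\le1$. We show that
\begin{equation}
\E\big[|\hat\varphi(x)-\varphi_0(x)|^p\big]\le C\min\{\rho(x),1\}^p. \label{oracle}
\end{equation}

First, the contrast in (\ref{select}) measures the bias:
\begin{equation}
0\le\mu_0(E)-\varphi_0(x)\le b(E),\qquad 2^{-d-1}b(E)\le\mu_1(E)-\mu_0(E)\le b(3E). \label{bias}
\end{equation}
Since $\mu_j(E)-\varphi_0(x)=\int g(Tv)k_j(v)dv$, only the lower bound on the contrast needs an argument. Let $G(t)$ be the mean of $g(Tv)$ over the sphere $|v|=t$. It is convex and nondecreasing, with $G(0)=0$. Thus $\mu_1(E)-\mu_0(E)\ge G(2)-G(1)\ge G(2)/2$. For $|v|\le1$, Jensen's inequality bounds $g(Tv)$ by the mean of $g(T\cdot)$ over $v+B$. That mean is at most $2^d$ times the mean over $2B$. Hence $b(E)\le2^dG(2)$, and (\ref{bias}) follows.

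Second, few ellipsoids are nearly optimal. Write $\rho=\rho(x)$ and $t_E:=\{b(E)+\sigma(E)\}/\rho\ge1$. Take an ellipsoid $E_0$ with $x+E_0\subset\X^\circ$ and $t_{E_0}\le2$. Let $t\ge2$, and let $E\in\mathcal E_x$ satisfy $t_E\le t$. By John's theorem, there is an ellipsoid $F$ with
\[
F\subset\mathrm{conv}(E\cup E_0)\subset\sqrt d\,F.
\]
Convexity gives $x+F\subset\X^\circ$ and $b(F)\le t\rho$. Then $b(F/(2t))\le\rho/2$, and the definition of $\rho$ forces $\sigma(F/(2t))\ge\rho/2$. So $\sigma(\sqrt dF)\ge ct^{-\kappa}\rho$, whereas $\sigma(E)$ and $\sigma(E_0)$ are at most $t\rho$. By (\ref{sigma}), each of $E$ and $E_0$ fills at least a fraction $ct^{-2\kappa-2}$ of the volume of $\sqrt dF$. An ellipsoid that lies in another one and fills a fraction $\theta$ of its volume contains $\theta$ times that ellipsoid. Therefore $E$ is $Ct^{2\kappa+2}$-close to $E_0$, and (\ref{net}) yields
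\begin{equation}
\#\{E\in\mathcal E_x:\ t_E\le t\}\le Ct^\nu. \label{count}
\end{equation}
This bound does not involve $n$, which is why no logarithm appears in (\ref{oracle}).

Third, a change of variables in the Fourier integral gives $\Vert K_{j,E}\Vert_{H^a}n^{-1/2}\le C\sigma(E)$. Put
\[
\Xi:=1+\sup_{E\in\mathcal E_x}\ \max_{j=0,1}\ \frac{|\hat\mu_j(E)-\mu_j(E)|}{\sigma(E)\,t_E^{1/2}}.
\]
By (\ref{moment}), (\ref{count}) and $r>2\nu$, we have $\E[\Xi^r]\le C+C\sum_{E\in\mathcal E_x}t_E^{-r/2}\le C$.

Since $\mathcal E$ is maximal, some $E_*\in\mathcal E$ satisfies $E_0/12\subset E_*\subset E_0/3$. Then $E_*\in\mathcal E_x$ and $t_{E_*}\le C$. By (\ref{bias}), the criterion in (\ref{select}) is at most $C\rho\Xi$ at $E_*$, hence also at $\hat E$. Writing $\hat t:=t_{\hat E}$ and using (\ref{bias}) again, we get
\[
\sigma(\hat E)\le C\rho\,\Xi,\qquad b(\hat E)\le C\rho\,\Xi+C\sigma(\hat E)\,\Xi\,\hat t^{1/2}\le C\rho\,\Xi^2\hat t^{1/2}.
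\]
Thus $\hat t\le C\Xi^2\hat t^{1/2}$, that is, $\hat t\le C\Xi^4$. It follows that
\[
|\hat\mu_0(\hat E)-\varphi_0(x)|\le b(\hat E)+\sigma(\hat E)\,\Xi\,\hat t^{1/2}\le C\rho\,\Xi^4.
\]
Since $r>4p$ and both $\hat\varphi(x)$ and $\varphi_0(x)$ lie in $[0,1]$, this proves (\ref{oracle}).

\step{Step 3: An inequality for convex functions.} In this step, $\varphi$ is any convex and $1$-Lipschitz function on $\R^d$, and $n\ge1$ is a real number. Let $b_x(E)$ be defined as $b(E)$, with $\varphi$ in place of $\varphi_0$, and let $\bar\rho(x):=\inf\{b_x(E)+\sigma(E):E\subset B\}$. We show that
\begin{equation}
\Vert\bar\rho\Vert_{L^p(B)}\le Cn^{-\gamma_p}. \label{geometry}
\end{equation}
By H\"older's inequality, it is enough to treat $p=p_1$, $p=p_2$ and $p=\infty$, because $\gamma_p$ is constant below $p_1$ and affine in $1/p$ between these three values. For $p=\infty$, we take for $E$ the ball of radius $n^{-1/(d+2+2a)}$.

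For the other two values, we use the following fact (Lov\'asz and Vempala (2007, Theorem 5.14), Kim and Samworth (2016)). There are $c_0\le1\le C_0$, depending only on $d$, such that every continuous log-concave density $f$ on $\R^d$ with mean zero and identity covariance satisfies
\begin{equation}
c_0\,\mathbf 1\{|v|\le c_0\}\le f(v)\le C_0e^{-c_0|v|}. \label{envelope}
\end{equation}
For $y\in\R^d$ and $0<\eta\le1$, consider the density proportional to $\exp(-V_y(u)/\eta)$, where
\[
V_y(u):=\varphi(u)+|u-y|^2/2.
\]
Let $m=m_\eta(y)$ be its mean and $\Sigma=\Sigma_\eta(y)$ its covariance matrix. Put $E_\eta(y):=c_0\Sigma^{1/2}B$. These objects have four properties.

\smallskip
(a) \textit{We have $(\eta^2/4)I\le\Sigma\le\eta I$, so that $E_\eta(y)\subset B$.} The upper bound is the inequality of Brascamp and Lieb (1976) for a density that is log-concave with respect to a Gaussian density of covariance $\eta I$. For a unit vector $e$, integration by parts gives
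\[
\eta=\mathrm{Cov}(e'u,\,e'\nabla V_y(u))\le(e'\Sigma e)^{1/2}+e'\Sigma e\le2(e'\Sigma e)^{1/2}.
\]

(b) \textit{The map $m_\eta$ is smooth, with Jacobian determinant $J:=\det(\Sigma/\eta)$, and $B\subset m_\eta(2B)$.} Differentiation under the integral shows that its derivative is $\Sigma/\eta$. Since $\nabla V_y(u)$ has mean zero, $|m_\eta(y)-y|\le1$. For any $x$, the map $y\mapsto x+y-m_\eta(y)$ therefore sends $x+B$ into itself. Brouwer's theorem gives $y\in x+B$ with $m_\eta(y)=x$.

\smallskip
(c) \textit{We have $b_m(E_\eta(y))\le C_1\eta$, where $C_1:=\log(C_0/c_0)$.} Apply (\ref{envelope}) to the density of $\Sigma^{-1/2}(u-m)$. It shows that $V_y\le\min V_y+C_1\eta$ on $m+E_\eta(y)$. The second differences of $\varphi$ are no larger than those of $V_y$.

\smallskip
(d) \textit{We have $E_\eta(y)\subset CE_{\eta'}(y)$ for $\eta\le\eta'\le1$.} On the set $\{V_y\le\min V_y+C_1\eta'\}$, the standardised density with parameter $\eta'$ is at least $c_0e^{-C_1}$. By (\ref{envelope}), this set lies in $m_{\eta'}(y)+CE_{\eta'}(y)$. It contains $m_\eta(y)+E_\eta(y)$ by the proof of (c). We can drop the two centres because ellipsoids are symmetric.

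\smallskip
Now put $w=w(y,\eta):=\eta/\sigma(E_\eta(y))$. If $w>1$, then (c) gives $\bar\rho(m_\eta(y))\le C_2\eta$. We take $C_2$ large enough that also $\bar\rho\le C_2$ everywhere. By (b), the set $\{x\in B:\bar\rho(x)>C_2\eta\}$ lies in the image under $m_\eta$ of $\{y\in2B:w\le1\}$. Its volume is thus at most $\int_{2B}J\,\mathbf 1\{w\le1\}\,dy$. Integrating over the levels gives
\begin{equation}
\int_B\bar\rho^{\,p}\,dx\le C\int_{2B}\int_0^1\eta^pJ\,\mathbf 1\{w\le1\}\,\frac{d\eta}{\eta}\,dy. \label{layer}
\end{equation}
The ellipsoid $E=E_\eta(y)$ has volume $c\,\eta^{d/2}J^{1/2}$. By (a), $s(E)^2\ge c\eta^2$. We also have $s(E)^2\ge c\eta J$, since no eigenvalue of $\Sigma/\eta$ exceeds one. Inserting each of these two bounds in $w^2=n\eta^2|E|s(E)^{2a}$ yields
\begin{equation}
\eta^{p_2}J\le C(w^2/n)^2,\qquad \eta^{p_1}J\le C(w^2/n)^{2/(1+2a)}. \label{two}
\end{equation}
Finally, (d) gives $w(y,\eta)\le C(\eta/\eta')w(y,\eta')$ for $\eta\le\eta'$. Fix $y$, and let $\bar\eta$ be the supremum of the $\eta\le1$ with $w(y,\eta)\le1$, if there are any. Then $w(y,\eta)\le C\eta/\bar\eta$ for $\eta<\bar\eta$. For $\theta=4$ and $\theta=4/(1+2a)$, this implies $\int_0^1w^\theta\,\mathbf 1\{w\le1\}\,d\eta/\eta\le C$. From (\ref{layer}) and (\ref{two}), we conclude that
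\[
\int_B\bar\rho^{\,p_2}\,dx\le Cn^{-2},\qquad \int_B\bar\rho^{\,p_1}\,dx\le Cn^{-2/(1+2a)}.
\]
These are the two remaining cases of (\ref{geometry}).

\step{Step 4: The upper bound.} For $x\in\X^\circ$, let $\delta(x)$ be the distance from $x$ to the boundary of $\X$, and put
\[
M(x):=(\X-x)\cap(x-\X),\qquad \lambda(x):=|M(x)|\,\delta(x)^{2a},\qquad \varepsilon:=1/(8\sqrt d).
\]
John's theorem gives $T$ with $4TB\subset M(x)\subset4\sqrt d\,TB$. The function $v\mapsto\varphi_0(x+Tv)$ is convex on $4B$ with values in $[0,1]$, hence $1$-Lipschitz on $3B$. We extend it from $3B$ to a convex and $1$-Lipschitz function $\varphi$ on $\R^d$. For $v\in B$ and $E\subset B$, we have $x+Tv+TE\subset\X^\circ$, $|TE|=|E|\det T$ and $s(TE)\ge s(TB)s(E)$. Therefore $\rho(x+Tv)\le\bar\rho(v)$, where $\bar\rho$ is computed with
\[
n':=n\,s(TB)^{2a}\det T\ge c\,n\lambda(x)
\]
in place of $n$. We apply (\ref{geometry}) if $n'\ge1$, and the trivial bound otherwise. Since $2\varepsilon M(x)\subset TB$, we get
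\begin{equation}
\int_{x+2\varepsilon M(x)}\min\{\rho,1\}^p\le C\,|M(x)|\,\min\big\{1,(n\lambda(x))^{-p\gamma_p}\big\}. \label{local}
\end{equation}
Finitely many sets $x+2\varepsilon M(x)$ cover $\Omega$. Hence (\ref{oracle}) and (\ref{local}) give $\mathcal R_{n,p}(\Omega)\le Cn^{-\gamma_p}$.

\step{Step 5: The lower bound.} Suppose that $\varphi_*$ is convex and continuous on $\X$, with $0\le\varphi_*\le C$. Suppose that the sets $x_j+E_j$, with $E_j=T_jB$, are disjoint subsets of $\Omega\cap\X^\circ$, and that $0<\eta\le1$ satisfies
\begin{equation}
T_j\,\nabla^2\varphi_*\,T_j\ge c\eta I\ \text{ on }x_j+E_j,\qquad n\eta^2|E_j|\,s(E_j)^{2a}\le C. \label{cells}
\end{equation}
We claim that
\begin{equation}
\mathcal R_{n,p}(\Omega)\ge c\,\eta\Big(\sum\nolimits_j|E_j|\Big)^{1/p}. \label{assouad}
\end{equation}
Replacing $\varphi_*$ by $1/4+c\varphi_*$, we can assume that its values lie in $[1/4,3/4]$. Fix an integer $\ell>a$ and a nonzero smooth radial function $\chi$ supported in the interior of $B$. Let $e_j$ be a unit vector along a shortest axis of $E_j$, and put $\psi_j(x_j+T_jv):=c_1\eta\,(\partial_{e_j}^\ell\chi)(v)$. For a small constant $c_1$, the first condition in (\ref{cells}) shows that $\varphi_\omega:=\varphi_*+\sum_j\omega_j\psi_j$ belongs to $\Theta$ for all $\omega_j\in\{0,1\}$.

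The function $\psi_j$ is $s(E_j)^\ell$ times an $\ell$-th derivative of a function of $L^2$ norm $Cc_1\eta|E_j|^{1/2}$. Interpolation between $H^0$ and $H^{-\ell}$, Assumption 1(ii) and (\ref{cells}) give
\[
n\Vert A\psi_j\Vert_Z^2\le Cc_1^2\,n\eta^2|E_j|\,s(E_j)^{2a}\le Cc_1^2.
\]
As in Chen and Reiss (2011), let $Y$ be $(A\varphi_\omega)(Z)$ plus a standard normal variable independent of $(X,Z)$. Then (\ref{model}) holds with $\varphi_0=\varphi_\omega$ and $\E[U^2\vert Z]\le2$. Two sample laws that differ only in $\omega_j$ have Kullback divergence $n\Vert A\psi_j\Vert_Z^2/2\le1$ if $c_1$ is small. Assouad's lemma (Tsybakov (2009, Section 2.7)) gives $\mathcal R_{n,p}(\Omega)^p\ge c\sum_j\int|\psi_j|^p$, which is (\ref{assouad}).

We apply (\ref{assouad}) three times. Choose the origin and $r_0>0$ so that $2r_0B\subset\Omega$.

\smallskip
\textit{A smooth function.} Take $\varphi_*(x)=|x|^2$, of the order of $h^{-d}$ disjoint balls of radius $h$, and $\eta=h^2$. Then (\ref{cells}) holds for $h=n^{-1/(d+4+2a)}$, and the lower bound is $ch^2$.

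\smallskip
\textit{A crease.} Take $\varphi_*(x)=hH((|x|-r_0)/h)$, where $H(t)=t+(1+t^2)^{1/2}$. Choose of the order of $h^{-(d-1)/2}$ points $x_j$ on the sphere of radius $r_0$, at mutual distances at least $3h^{1/2}$. Let $E_j$ have semi-axis $h$ along $e_j=x_j/r_0$, and $h^{1/2}$ in the other directions. On $x_j+E_j$, we have $\big||x|-r_0\big|\le Ch$, and $e:=x/|x|$ satisfies $|e-e_j|\le Ch^{1/2}$. Hence
\begin{equation}
v'\nabla^2\varphi_*(x)v\ge c\{(v'e)^2/h+|v|^2\}\ge c\{(v'e_j)^2/h+|v|^2\}, \label{shell}
\end{equation}
which is at least $ch$ for $v$ on the boundary of $E_j$. So (\ref{cells}) holds with $\eta=h=n^{-2/(d+5+4a)}$. Since $\sum_j|E_j|\asymp h$, the lower bound is $ch^{1+1/p}$.

\smallskip
\textit{A cone.} Take $\varphi_*(x)=(h^2+|x|^2)^{1/2}$, the single ball $hB$, and $\eta=h=n^{-1/(d+2+2a)}$. The lower bound is $ch^{1+d/p}$.

\smallskip
These three bounds give the three terms of (\ref{gamma}). \hfill$\square$
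\bigskip

The functions $\varphi_\omega$ in the three constructions are uniformly Lipschitz. After adding a linear function and rescaling, they are increasing in every coordinate. Imposing monotonicity on top of convexity thus leaves the rate unchanged. The estimator $\hat\varphi$ need not be convex, but an approximate $L^p(\Omega)$ projection on $\Theta$ is convex and has the same rate.

\section{Ill-posedness at the boundary}

Scaillet (2016) obtains ill-posedness from the functions $(1+x)^m$, normalised in $L^2$. Their height grows with $m$, so the bound in $\Theta$ excludes them. Normalised to height one, they belong to $\Theta$, and Proposition 2 shows how much they cost. It also shows that a curved boundary costs more than a flat one.

\begin{proposition}
Let Assumption 1 hold with $a>0$. Put $\beta:=1/(1+2a)$ if $\X=[0,1]^d$, and $\beta:=2/(d+1+4a)$ if $\X=B$. If $\beta\ne p\gamma_p$, then
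\[
\mathcal R_{n,p}(\X)\asymp n^{-\gamma_p}+n^{-\beta/p}.
\]
If $\beta=p\gamma_p$, the same holds up to a factor $(\log n)^{1/p}$ in the upper bound. The upper bound stated for the ball holds for every $\X$. All the upper bounds are attained by the estimator of Section 2.
\end{proposition}

\noindent\textbf{Proof:} We first integrate (\ref{local}). Let $\bar x\in\X^\circ$ and $x=\bar x+\varepsilon u$, with $u\in M(\bar x)$. The identities
\[
x\pm(1-\varepsilon)v=\varepsilon(\bar x+u)+(1-\varepsilon)(\bar x\pm v),\qquad
\bar x\pm\frac{v}{1+\varepsilon}=\frac{(x\pm v)+\varepsilon(\bar x-u)}{1+\varepsilon}
\]
show that $M(\bar x)/2\subset M(x)\subset2M(\bar x)$. In particular, $\bar x\in x+2\varepsilon M(x)$. Therefore
\[
\int_{\X^\circ}\mathbf 1\{\bar x\in x+2\varepsilon M(x)\}\,|M(x)|^{-1}dx\ge(\varepsilon/2)^d
\]
for every $\bar x\in\X^\circ$. We divide (\ref{local}) by $|M(x)|$, integrate in $x$, and use (\ref{oracle}) to get
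\begin{equation}
\E\int_\X|\hat\varphi-\varphi_0|^p\,dx\le C\int_\X\min\big\{1,(n\lambda(x))^{-p\gamma_p}\big\}\,dx. \label{global}
\end{equation}

Next we check that $|\{\lambda\le t\}|\le Ct^\beta$. On the cube, symmetry lets us assume that $x_1\le x_i\le1/2$ for all $i$. Then $\lambda(x)=2^dx_1^{1+2a}x_2\cdots x_d$, so that $\lambda(x)\le t$ implies $x_1\le t^\beta(x_2\cdots x_d)^{-\beta}$. The last factor is integrable because $\beta<1$. For a general $\X$, with $\beta=2/(d+1+4a)$ and $h:=t^\beta$, we have
\[
\{\lambda\le t\}\subset\{x:\delta(x)\le h\}\cup\{x:|M(x)|\le h^{(d+1)/2}\}.
\]
The first set on the right has volume at most $Ch$. So has the second, by the bound $|\{x:|M(x)|\le v\}|\le Cv^{2/(d+1)}$, which holds for every convex body (B\'ar\'any and Larman (1988)). For the ball, this bound follows directly from $|M(x)|\ge c\,\delta(x)^{(d+1)/2}$.

Splitting the integral in (\ref{global}) according to the dyadic size of $n\lambda(x)$ bounds it by
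\[
Cn^{-\beta}\sum_{0\le k\le\log_2(Cn)}2^{k(\beta-p\gamma_p)}.
\]
This gives the upper bounds.

The lower bound $cn^{-\gamma_p}$ follows from Proposition 1. For the other term, we use (\ref{assouad}), whose proof also applies to $\Omega=\X$, with $\eta=1$ and $h=n^{-\beta}$. On the cube, take
\[
\varphi_*(x)=\{(1+x_1)/2\}^{1/h}+|x|^2,
\]
and one ellipsoid with centre $(1-2h,\frac12,\ldots,\frac12)$ and semi-axes $(h,\frac14,\ldots,\frac14)$. There the Hessian is diagonal, with first entry at least $ch^{-2}$ and other entries equal to $2$, so (\ref{cells}) holds. On the ball, take $\varphi_*(x)=|x|^{1/h}$, and place the ellipsoids of the crease construction on the sphere of radius $1-3h$. They lie in $\{1-4h\le|x|<1\}$, where (\ref{shell}) holds with an extra factor $1/h$ on the right. So (\ref{cells}) holds again. In both cases $\sum_j|E_j|\asymp h$, and the lower bound is $ch^{1/p}$. \hfill$\square$
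\bigskip

In $L^2$, and outside the borderline case, the rates on the cube and on the ball are
\[
n^{-2/(d+4+2a)}+n^{-1/(2+4a)}\qquad\text{and}\qquad n^{-2/(d+4+2a)}+n^{-1/(d+1+4a)}.
\]
Setting $a=0$ gives back the exponents of Han and Wellner (2016). On the cube, the boundary term dominates as soon as $a>d/6$. If the conditional density of $X$ given $Z$ is bounded, as in Scaillet (2016), then $A$ is a Hilbert--Schmidt operator, and Assumption 1(i) forces $a>d/2$. The $L^2$ rate on the cube is then always $n^{-1/(2+4a)}$.

\section{Estimation with an unknown first stage}

The first stage enters the estimator only through the statistic $L$ in (\ref{pilot}). We now build such a statistic from a sieve, taking only the degree $a$ as given.
\bigskip

\noindent\textbf{Assumption 2:} \textit{For each integer $N\ge1$, there are known vectors of regressors $P=P_N(X)$ and of instruments $W=W_N(Z)$, with a common dimension at most $CN^d$, such that:}

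(i) \textit{$|P|^2+|W|^2\le CN^d$, and the eigenvalues of $\E[PP']$ and $\E[WW']$ lie in $[c,C]$;}

(ii) \textit{$S:=\E[WP']$ is invertible with $\Vert S^{-1}\Vert\le CN^a$, and for each $\varphi\in\Theta$ the coefficient $\theta_\varphi:=S^{-1}\E[W\varphi(X)]$ satisfies $\E[(P'\theta_\varphi)^2\vert Z]\le C$;}

(iii) \textit{$\min_\pi\Vert q_K-\pi'W_N\Vert_Z\le C_\ell N^{-\ell}\Vert K\Vert_{H^{a+\ell}}$ for every integer $\ell\ge1$ and every $K\in\mathcal D$.}
\bigskip

Part (ii) bounds the sieve measure of ill-posedness of Blundell, Chen, and Kristensen (2007), and asks that the sieve solution be stable (compare Chen and Christensen (2018)). Part (iii) says that smooth functions $K$ have smooth instruments $q_K$. The example of Section 2 satisfies Assumption 2 with trigonometric polynomials of degree at most $N$ in each coordinate. In that example, $P'\theta_\varphi$ is a partial Fourier sum of $\varphi$. It is bounded in every $L^q$ with $q<\infty$, and the density of $V$ lies in $L^q$ for some $q>1$, so that H\"older's inequality gives the stability in (ii).

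Proposition 3 shows that ignorance of the first stage costs nothing in the interior, for every $p$ when $d\le4$, and for every $d$ when $p=1$.

\begin{proposition}
Let $\Omega$ be as in Proposition 1, and suppose that
\begin{equation}
\gamma_p<\frac{1+1/p}{d+2a}, \label{range}
\end{equation}
which holds whenever $d\le4$ or $p=1$. Then there is an estimator that does not use the law of $(X,Z)$ and satisfies $(\E\int_\Omega|\hat\varphi-\varphi_0|^p\,dx)^{1/p}\le Cn^{-\gamma_p}$. The bound is uniform over $\varphi_0\in\Theta$, over errors with $\E[U^2\vert Z]\le2$, and over the first stages that satisfy Assumptions 1 and 2 with given constants.
\end{proposition}

\noindent\textbf{Proof:} Define $h$ by $h^{1+1/p}=n^{-\gamma_p}$. By (\ref{range}), we can choose $\tau>0$ and $N=N(n)$ such that, for large $n$,
\[
Nh\ge n^\tau,\qquad N^{d+2a}\le n^{1-4\tau}.
\]
We iterate a split-sample estimator in the spirit of Angrist and Krueger (1995). Fix an integer $k\ge1/(2\tau)$, and form disjoint subsamples $0,1,\ldots,k$ of size $\lfloor n/(k+1)\rfloor$. Write $\hat\E_j$ for the mean over subsample $j$, and let $\hat S:=\hat\E_0[WP']$. Put $G:=\hat S^{-1}$ if this inverse exists and has norm at most $n$, and $G:=0$ otherwise. Define
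\[
\theta_0:=0,\qquad \theta_j:=\theta_{j-1}+G\,\hat\E_j[W(Y-P'\theta_{j-1})],\qquad \tilde\varphi:=P_N'\theta_k.
\]
The matrices $WP'-S$ have norm and matrix variance at most $CN^d$. The matrix Bernstein inequality (Tropp (2012, Theorem 1.6)) gives $\Pr(\Vert\hat S-S\Vert>t)\le CN^d\exp(-cnt^2/N^d)$ for $t\le1$. Take $t=N^{-a}n^{-\tau}$. Outside an event of probability at most $Cn\exp(-cn^{2\tau})$, we then have $G=\hat S^{-1}$ and $\Vert G\Vert\le CN^a$, so that $D:=I-SG$ satisfies $\Vert D\Vert\le Cn^{-\tau}$. On the exceptional event, $\Vert D\Vert\le Cn$.

The population moments $g_j:=S(\theta_{\varphi_0}-\theta_j)$ obey
\[
g_j=Dg_{j-1}-(I-D)\zeta_j,\qquad \zeta_j:=\hat\E_j[W(Y-P'\theta_{j-1})]-g_{j-1},
\]
and $\zeta_j$ has mean zero given the earlier subsamples. Condition on subsample $0$, and let $v_j$ be the operator norm of the conditional mean of $g_jg_j'$. Then $v_0\le C$. For an observation in subsample $j$,
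\[
Y-P'\theta_{j-1}=(Y-P'\theta_{\varphi_0})+P'S^{-1}g_{j-1}.
\]
The first term has a bounded second moment given $Z$. Given $(X,Z)$, the second term has second moment at most $CN^{d+2a}v_{j-1}$. Since $\E[WW']\le CI$, the covariance matrix of $\zeta_j$ has norm at most $C(1+N^{d+2a}v_{j-1})/n$. Hence
\[
v_j\le\Vert D\Vert^2v_{j-1}+C(1+\Vert D\Vert)^2(1+N^{d+2a}v_{j-1})/n.
\]
Outside the exceptional event, $v_j\le Cn^{-2\tau}v_{j-1}+C/n$, so that $v_k\le C/n$. On that event, $v_k$ is bounded by a fixed power of $n$. Therefore $\E[v_k]\le C/n$, and $\E[\Vert A(\tilde\varphi-\varphi_0)\Vert_Z^2]\le C+CN^{d+2a}\E[v_k]\le C$.

For $K\in\mathcal D$, let $\pi_K'W_N$ be the projection of $q_K$ on the instruments, so that $|\pi_K|\le C\Vert K\Vert_{H^a}$. The definition of $q_K$ gives
\[
|\langle K,\tilde\varphi-\varphi_0\rangle|\le|\pi_K'g_k|+\Vert q_K-\pi_K'W_N\Vert_Z\,\Vert A(\tilde\varphi-\varphi_0)\Vert_Z.
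\]
By Assumption 2(iii) with $\ell=k$,
\begin{equation}
\E\big[\langle K,\tilde\varphi-\varphi_0\rangle^2\big]\le C\Vert K\Vert_{H^a}^2/n+CN^{-2k}\Vert K\Vert_{H^{a+k}}^2. \label{sieve}
\end{equation}

We remove the last term by smoothing. Fix a compact convex set $\X_1\subset\X^\circ$ that contains $\Omega$ in its interior. Put $\phi_h(v):=h^{-d}k_0(v/h)$ and $\varphi_h:=\varphi_0*\phi_h$. For large $n$, the function $\varphi_h$ is convex on $\X_1$ with values in $[0,1]$. For smooth $K$ supported in $\X_1$, we have $\langle K,\varphi_h\rangle=\langle K*\phi_h,\varphi_0\rangle$, and
\[
\Vert K*\phi_h\Vert_{H^a}\le\Vert K\Vert_{H^a},\qquad \Vert K*\phi_h\Vert_{H^{a+k}}\le Ch^{-k}\Vert K\Vert_{H^a}.
\]
Since $(Nh)^{-2k}\le1/n$, (\ref{sieve}) shows that $L(K):=\langle K*\phi_h,\tilde\varphi\rangle$ satisfies (\ref{pilot}) with $\varphi_h$ in place of $\varphi_0$. This remains true, with the same $h$ and $N$, when $L$ is computed on a fixed fraction of the sample. Steps 1 to 4 of the proof of Proposition 1, applied on $\X_1$, then give an estimator with $\E\int_\Omega|\hat\varphi-\varphi_h|^p\,dx\le Cn^{-p\gamma_p}$.

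It remains to compare $\varphi_h$ with $\varphi_0$. Fix $\chi\in\mathcal D$ with $\chi\ge\mathbf 1_\Omega$. On the support of $\chi$, Jensen's inequality and the local Lipschitz property of $\varphi_0$ give $0\le\varphi_h-\varphi_0\le Ch$. Moreover,
\[
\int_\Omega(\varphi_h-\varphi_0)\,dx\le\langle\chi,\varphi_h-\varphi_0\rangle=\langle\chi*\phi_h-\chi,\varphi_0\rangle\le Ch^2.
\]
Thus $\int_\Omega|\varphi_h-\varphi_0|^p\,dx\le Ch^{p+1}=Cn^{-p\gamma_p}$. \hfill$\square$
\bigskip

The lower bounds of Propositions 1 and 2 hold for each fixed first stage, so the rate in Proposition 3 is optimal. We have not determined the rate with an unknown first stage when (\ref{range}) fails, or when the loss includes the boundary.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Angrist, J., and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \textit{Journal of Business and Economic Statistics} 13, 225--235.
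\item B\'ar\'any, I., and D. Larman (1988). Convex bodies, economic cap coverings, random polytopes. \textit{Mathematika} 35, 274--291.
\item Blundell, R., X. Chen, and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \textit{Econometrica} 75, 1613--1669.
\item Brascamp, H., and E. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \textit{Journal of Functional Analysis} 22, 366--389.
\item Cai, T., and M. Low (2015). A framework for estimation of convex functions. \textit{Statistica Sinica} 25, 423--456.
\item Cand\`es, E., and D. Donoho (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. \textit{Annals of Statistics} 30, 784--842.
\item Chen, X., and T. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \textit{Quantitative Economics} 9, 39--84.
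\item Chen, X., and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \textit{Econometric Theory} 27, 497--521.
\item Dikkala, N., G. Lewis, L. Mackey, and V. Syrgkanis (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.
\item Donoho, D. (1995). Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \textit{Applied and Computational Harmonic Analysis} 2, 101--126.
\item Grasmair, M., O. Scherzer, and A. Vanhems (2013). Nonparametric instrumental regression with non-convex constraints. \textit{Inverse Problems} 29, 035006.
\item Chetverikov, D., and D. Wilhelm (2017). Nonparametric instrumental variable estimation under monotonicity. \textit{Econometrica} 85, 1303--1320.
\item Hall, P., and J. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. \textit{Annals of Statistics} 33, 2904--2929.
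\item Han, Q., and J. Wellner (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
\item Kim, A., and R. Samworth (2016). Global rates of convergence in log-concave density estimation. \textit{Annals of Statistics} 44, 2756--2779.
\item Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. \textit{Geometric and Functional Analysis} 16, 1274--1290.
\item Lepski, O., E. Mammen, and V. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness. \textit{Annals of Statistics} 25, 929--947.
\item Lov\'asz, L., and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures and Algorithms} 30, 307--358.
\item Matzkin, R. (1994). Restrictions of economic theory in nonparametric methods. \textit{Handbook of Econometrics} 4, 2523--2558.
\item Scaillet, O. (2016). On ill-posedness of nonparametric instrumental variable regression with convexity constraints. \textit{Econometrics Journal} 19, 232--236. arXiv:1612.04969.
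\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics} 12, 389--434.
\item Tsybakov, A. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\end{list}}

\end{document}
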